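# THE VALUE OF THE DESIGN DENSITY IN WAVELET REGRESSION BASED ON BIASED DATA

Claude

*Autonomous unpublished manuscript*

Wavelet regression estimators for biased data, such as that of Guo and Kou, treat the density of the unobserved covariate as known. We ask what this knowledge is worth. For every bias function comparable to an integrable function of the response, we find the minimax $L^p$ $(1\le p\le\infty)$ rate in terms of the smoothness of both the regression function and the design density. A wavelet estimator with two resolution levels attains it. We also characterize the rates that are simultaneously attainable over finitely many smoothness classes. For the bias $y^\alpha$ with $\alpha>1$, adaptation is free if and only if $p\le\alpha+1$; otherwise it can cost a power of the sample size.

*AMS 2020 Subject Classification:* 62G08, 62C20, 42C40.

*Key words:* regression estimation, biased data, design density, minimax rate, adaptation, wavelets.

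## 1. INTRODUCTION

Suppose that we observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad (x,y)\in[0,1]^d\times\mathbb R. \tag{1}$$

Here $\omega>0$ is known, $g$ is the density of an unobserved pair $(U,V)$, and $\mu=\mathbb E\,\omega(U,V)$. We write $h$ for the density of $U$ and call it the design density. For a given function $\rho$, the goal is to estimate

$$r(x)=\mathbb E(\rho(V)\mid U=x).$$

For example, let $V$ be the diameter of a spherical particle. A random plane, line or point hits the particle with probability proportional to $V$, $V^2$ or $V^3$. These are the length, area and volume biases. None of them is bounded away from zero. Moreover, the $X_i$ do not have density $h$, so $h$ may be hard to learn.

Wavelet estimators for (1) and their rates over Besov balls are studied by Chesneau and Shirazi [5], Kou and Liu [13, 14], and Kou and Chesneau [12]. Guo and Kou [10] consider mean $L^p$ consistency for $1\le p\le\infty$, because the smoothness of $r$ is seldom known. In this line of work one divides by $\omega h$, and both factors are bounded away from zero. The kernel and local polynomial estimators in [7, 16, 19] do not use $h$. When their weights have finite variance, they have the classical rates, just like the wavelet estimators. This suggests that knowing $h$ does not affect the rate, as is the case for direct data [17].

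We show that it does. Let $r$ and $h$ have Hölder smoothness $s_i$ and $\beta_i$ in the $i$th variable. For area bias, with $V\in(0,1]$, $\rho(y)=y$ and $g$ bounded, the minimax $L^p$ rate $(p<\infty)$ is

$$\max\Big\{n^{-1/(2+\sum_i 1/s_i)},\ n^{-1/(3+\sum_i 1/\max(s_i,\beta_i))}\Big\}.$$

Thus a Lipschitz function of one variable is estimated at rate $n^{-1/3}$ if $h$ is known, and at rate $n^{-1/4}$ if $h$ is only known to be Lipschitz. Theorems 1 and 2 give the rate for a general bias, with no moment condition on $1/\omega$ and no logarithmic gap. Theorem 3 gives the exact price of not knowing $s$ and $\beta$.

Two related effects are known. In parametric choice-based sampling, knowing the covariate law improves asymptotic efficiency [6]. In [9], the smoothness of the design enters a regression rate because the regression class is itself defined through the design. Here the class of regression functions is fixed, and it is the rate that changes. Our use of moduli of continuity follows Donoho and Liu [8]. The form of Theorem 3 follows the theory of Cai and Low [4] for linear functionals in white noise, where polynomial costs of adaptation also occur.

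## 2. WAVELETS AND FIVE LEMMAS

Fix a probability measure $\nu$ on $\mathbb R$. All joint densities are taken with respect to $\mathrm dx\,\nu(\mathrm dy)$. We assume throughout that $\rho$ is not $\nu$-a.e. constant and that, for some positive $w\in L^1(\nu)$,

$$\omega(x,y)\sim w(y),\qquad |\rho(y)|\lesssim 1+w(y).$$

The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\sim$ denotes such inequalities in both directions. Constants may depend on $d,p,\nu,\omega,w,\rho$, the smoothness indices and the radius $L$ below. The sample size is always sufficiently large, and $\vee$ denotes the coordinatewise maximum.

For $\sigma\in[0,\infty]^d$, let $H^\sigma(L)$ consist of the bounded measurable functions $u$ on $[0,1]^d$ that satisfy the following for each $i$.

- If $0<\sigma_i<\infty$ and $l=\lceil\sigma_i\rceil-1$, then $|\partial_i^k u|\le L$ for $1\le k\le l$, and $\partial_i^l u$ is $(\sigma_i-l)$-Hölder in $x_i$ with constant $L$.
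- If $\sigma_i=\infty$, then $u$ does not depend on $x_i$.
- If $\sigma_i=0$, nothing is required.

Put $D_\sigma=\sum_i1/\sigma_i$. Fix $L>1$. For $\theta=(s,\beta)\in(0,\infty)^d\times[0,\infty]^d$, define

$$\mathcal G(\theta)=\{g:\ g\le L,\ h\ge 1/L,\ r\in H^s(L),\ h\in H^\beta(L)\},$$

$$\mathcal R_n(\widehat r,\theta)=\sup_{g\in\mathcal G(\theta)}\mathbb E\|\widehat r-r\|_p .$$

The case $\beta=(\infty,\dots,\infty)$ means $h\equiv1$. Any known design density $h\sim1$ reduces to this case, because replacing $(\omega,g)$ by $(\omega h,g/h)$ changes neither $f$ nor $r$.

On $\mathcal G(\theta)$ we have $|r|\le R:=L^2\int|\rho|\,\mathrm d\nu$ and $\mu\lesssim1$. Choose $w_0>0$ with $\nu(w<w_0)\le1/(2L)$. Then $\mathbb P(w(V)\ge w_0)\ge1/2$. Hence $\mu\sim1$ and

$$v:=h/\mu\sim1 .$$

We use Alpert's multiwavelet spaces [1]. Fix an integer $m$ larger than all finite smoothness indices under consideration. For $j\in\mathbb N_0^d$, divide $[0,1]^d$ into $2^{|j|}$ boxes with sides $2^{-j_i}$, where $|j|=\sum_i j_i$. Let $V_j$ be the space of functions that are polynomials of degree less than $m$ in each variable on each box. Products of rescaled Legendre polynomials give an orthonormal basis $\{\varphi_{j,k}\}$ of $V_j$. Each basis function is supported on one box and is $O(2^{|j|/2})$.

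Let $P_j$ be the orthogonal projection onto $V_j$, with kernel $K_j(x,x')=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(x')$. Define $\widetilde V_j,\widetilde P_j,\widetilde K_j$ in the same way with $2m$ in place of $m$. On each box $Q$,

$$|P_ju|+|\widetilde P_ju|\lesssim 2^{|j|}\int_Q|u|. \tag{2}$$

Given $0<\varepsilon\le1$, put $j_i(\sigma,\varepsilon)=\lceil\sigma_i^{-1}\log_2(1/\varepsilon)\rceil$. If all $\sigma_i>0$, then

$$\varepsilon^{-D_\sigma}\le2^{|j(\sigma,\varepsilon)|}\le2^d\varepsilon^{-D_\sigma}.$$

When $\varepsilon$ has been specified, $P_\sigma$ and $\widetilde P_\sigma$ denote the projections at level $j(\sigma,\varepsilon)$. They are products of one-dimensional projections. If $\sigma_i=0$, the $i$th factor is taken to be the identity.

**LEMMA 2.1.** *The following hold.*

(i) $P_\sigma P_{\sigma'}=P_{\sigma\vee\sigma'}$ *and* $\widetilde P_\sigma\widetilde P_{\sigma'}=\widetilde P_{\sigma\vee\sigma'}$.

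(ii) *If $u\in H^\sigma(C)$, then* $\|u-P_\sigma u\|_\infty+\|u-\widetilde P_\sigma u\|_\infty\lesssim C\varepsilon$.

(iii) *If $\phi\in V_j$ and $u$ is bounded, then* $P_j(u\phi)=P_j((\widetilde P_ju)\phi)$.

*Proof.* The one-dimensional spaces are nested, which gives (i). Each one-dimensional factor is uniformly bounded on $L^\infty$ and reproduces Taylor polynomials. It therefore changes $u$ by $O(C\varepsilon)$, and (ii) follows by telescoping. Part (iii) holds because a product of two elements of $V_j$ lies in $\widetilde V_j$. □

The bias enters the rates through two functions. For $u\in L^1(\nu)$ and $t>0$, put

$$\Phi_u(t)=\int\min\Big\{|u|,\frac{u^2}{tw}\Big\}\mathrm d\nu,\qquad A(t)=\Phi_1(t),\qquad B(t)=\inf_{c\in\mathbb R}\Phi_{\rho-c}(t).$$

Write $[z]=\max\{-1,\min\{z,1\}\}$ and define

$$a_t=\Big[\frac1{tw}\Big],\qquad b_t=\Big[\frac{\rho-c_t}{tw}\Big],$$

where $c_t$ is chosen so that $\int b_t\,\mathrm d\nu=0$. This is possible because the integral is continuous in $c_t$ and has limits $\mp1$ at $\pm\infty$. The number $c_t$ is a weighted form of Huber's location parameter [11].

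**LEMMA 2.2.** *The functions $A$ and $B$ are positive, continuous and nonincreasing, and $B\lesssim A\le1$. Moreover, $A(t)\to0$ as $t\to\infty$. With integrals taken against $\nu$, we have uniformly in $t$*

$$\int a_t=A(t),\qquad t\!\int wa_t^2\le A(t),\qquad \int|1-twa_t|\le A(t),\qquad \int|\rho|a_t\lesssim A(t),$$

$$B(t)\le\int\rho b_t\le2B(t),\qquad t\!\int wb_t^2\le2B(t),\qquad \int|\rho-c_t-twb_t|\le2B(t),\qquad |c_t|\lesssim1 .$$

*Proof.* Both functions are nonincreasing, while $tA(t)$ and $tB(t)$ are nondecreasing. This gives continuity and $A(t)\gtrsim\min\{1,1/t\}$. Dominated convergence gives $A(t)\to0$.

For $u^*=[u/(tw)]$, we have pointwise

$$uu^*=\min\{|u|,u^2/(tw)\},\qquad tw(u^*)^2\le uu^*,\qquad |u-twu^*|\le uu^*. \tag{3}$$

Also, $u^*$ maximizes $uz-twz^2/2$ over $|z|\le1$. Since $\int b_t=0$, it follows that for every $c$,

$$\tfrac12\Phi_{\rho-c_t}(t)\le\int\big((\rho-c_t)b_t-\tfrac12twb_t^2\big)=\int\big((\rho-c)b_t-\tfrac12twb_t^2\big)\le\Phi_{\rho-c}(t).$$

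Thus $\int\rho b_t=\Phi_{\rho-c_t}(t)$ lies between $B(t)$ and $2B(t)$. It is positive because $\rho$ is not constant. Now (3) gives all the bounds with explicit constants.

Both $\Phi_w(t)$ and $\int wa_t$ are $O(\min\{1,1/t\})$, and hence $O(A(t))$. Therefore $\int|\rho|a_t\lesssim A(t)$. The inequality $\Phi_{u+u'}\le4(\Phi_u+\Phi_{u'})$ gives $B\le\Phi_\rho\lesssim A$. Finally, if $|c_t|\ge1$, then

$$|c_t|A(t)\le\Phi_{c_t}(t)\le4\Phi_{\rho-c_t}(t)+4\Phi_\rho(t)\lesssim A(t). \qquad\square$$

We now define the rates. For $F\in\{A,B\}$, $N>0$ and $D\ge0$, let $\varepsilon^F_N(D)$ be the unique positive root of $F(N\varepsilon^{1+D})=\varepsilon$. Then

$$F(N\varepsilon^{1+D})\le\varepsilon\iff\varepsilon\ge\varepsilon_N^F(D). \tag{4}$$

Put $\eta_n=\varepsilon^A_n(0)$ and $\lambda_n=\log(1/\eta_n)$. When $A$ decays polynomially, $\lambda_n\sim\log n$. Let $n_D=n/\lambda_n$ if $p=\infty$ and $D>0$, and let $n_D=n$ otherwise. The minimax rate will be

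$$\delta_n(\theta)=\max\big\{\varepsilon^B_{n_D}(D),\ \varepsilon^A_{n_{D'}}(D')\big\},\qquad D=D_s,\quad D'=D_{s\vee\beta}. \tag{5}$$

We also put $\bar\delta_n=\lambda_n\delta_n$ if $p<\infty$, and $\bar\delta_n=\delta_n$ if $p=\infty$. The price of adaptation will be

$$\kappa_N(D)=\sup\big\{\varepsilon\tau^{1/p}:\ 0<\varepsilon\le1,\ \ \varepsilon^D\le\tau\le1,\ \ A(N\tau\varepsilon)\ge\varepsilon\big\}. \tag{6}$$

Here $\varepsilon$ is the height of a perturbation and $\tau$ is the volume of its support. For $p=\infty$, we have $\kappa_N(D)=\varepsilon_N^A(D)$.

**LEMMA 2.3.** (i) *For $\zeta\ge1$, we have $\varepsilon^F_N\le\varepsilon^F_{N/\zeta}\le\zeta\varepsilon^F_N$ and $\kappa_N\le\kappa_{N/\zeta}\le\zeta\kappa_N$. Moreover, $\varepsilon^A_N(D)$ is nondecreasing in $D$.*

(ii) *We have $\eta_n\to0$ and $\varepsilon_n^F(D)\lesssim\eta_n^{1/(1+D)}$. Consequently $\eta_n\le\delta_n(\theta)\le\bar\delta_n(\theta)\le\eta_n^{c}$ for some $c>0$.*

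*Proof.* The assertions on $\varepsilon_N^F$ in (i) follow from (4), the monotonicity of $F$, and $\varepsilon_N^A\le1$. A pair $(\varepsilon,\tau)$ that is admissible in (6) for $N$ is admissible for $N/\zeta$. If it is admissible for $N/\zeta$, then $(\varepsilon/\zeta,\tau)$ is admissible for $N$.

In (ii), $\eta_n\to0$ because $A(t)\to0$. Choose $C\ge1$ with $F\le CA$, and let $\varepsilon=C\eta_n^{1/(1+D)}$. Then $F(n\varepsilon^{1+D})\le CA(n\eta_n)=C\eta_n\le\varepsilon$, so (4) applies. The last assertion now follows from (i). □

The next lemma supplies all our lower bounds. For $z,z'\in\{0,1\}^k$, let $|z-z'|$ be the Hamming distance. Write $\chi^2(f,f')=\int(f-f')^2/f'$.

**LEMMA 2.4.** *Let $(F,\sigma)$ be $(B,s)$ or $(A,s\vee\beta)$. Suppose that $0<\varepsilon\le1$ and $F(t)\ge\varepsilon$. Put $M=2^{|j(\sigma,\varepsilon)|}$ and let $1\le k\le M$. For every sufficiently small constant $\gamma>0$, there are densities $g_z\in\mathcal G(s,\beta)$, $z\in\{0,1\}^k$, such that for $z\ne z'$,*

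$$\|r_z-r_{z'}\|_p\sim\gamma\varepsilon\Big(\frac{|z-z'|}M\Big)^{1/p},\qquad \chi^2(f_z,f_{z'})\lesssim\frac{\gamma^2\varepsilon|z-z'|}{Mt}. \tag{7}$$

*If $F=A$, then in addition $h\equiv1$ for $z=(0,\dots,0)$, and $r$ is constant for $z=(1,\dots,1)$.*

*Proof.* Fix a nonzero $\Lambda\in C_c^\infty(0,1)$ with $0\le\Lambda\le1$. Choose $k$ boxes of level $j(\sigma,\varepsilon)$. Let $\Lambda_1,\dots,\Lambda_k$ be the copies of $\gamma\varepsilon\prod_{i:\sigma_i<\infty}\Lambda(x_i)$ rescaled to these boxes. We have $\varepsilon2^{j_i\sigma_i}\lesssim1$ for finite $\sigma_i$. Hence any sum of distinct $\Lambda_l$ belongs to $H^{\sigma'}(C\gamma)$ for each fixed $\sigma'\le\sigma$. In both cases $g_z$ will be the density proportional to a function $G_z$.

If $F=B$, put

$$G_z=1+\sum_lz_l\Lambda_l(x)\frac{b_t(y)}{\int\rho b_t}.$$

Then $h\equiv1$ and $r_z=\int\rho+\sum_lz_l\Lambda_l$.

If $F=A$, put $\bar\rho=\int\rho a_t/A(t)$, which is bounded by Lemma 2.2. Let $\gamma_0=\min\{1,L-1\}/2$. The densities $1\pm\gamma_0b_1$ give $\rho$ two distinct means, which do not depend on $t$. So one of these densities, say $q$, has a mean $r_0$ with $|\bar\rho-r_0|\sim1$. Put

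$$G_z=q(y)+\sum_l\Lambda_l(x)\Big(z_l\frac{a_t(y)}{A(t)}-(\bar\rho-r_0)\frac{b_1(y)}{\int\rho b_1}\Big).$$

On the $l$th box,

$$\int G_z\,\mathrm d\nu=1+z_l\Lambda_l,\qquad \int\rho G_z\,\mathrm d\nu=r_0+(z_l\bar\rho-\bar\rho+r_0)\Lambda_l .$$

Therefore

$$h_z\propto1+\sum_lz_l\Lambda_l,\qquad r_z=r_0-(\bar\rho-r_0)\sum_l(1-z_l)\Lambda_l .$$

This proves the first relation in (7) and the last assertion of the lemma.

Since $F(t)\ge\varepsilon$, the sum over $l$ in $G_z$ is uniformly $O(\gamma)$ in both cases. For small $\gamma$, it follows that $G_z\sim1$ and $g_z\in\mathcal G(s,\beta)$. The normalizing constants $\iint\omega G_z$ are of order one, so

$$\chi^2(f_z,f_{z'})\lesssim\operatorname{Var}_{f_{z'}}(G_z/G_{z'})\lesssim\iint w(G_z-G_{z'})^2\lesssim\frac{\gamma^2\varepsilon^2|z-z'|}{M\,tF(t)}.$$

The last step uses Lemma 2.2. As $F(t)\ge\varepsilon$, this completes (7). □

For the adaptive upper bound we need finite mixtures. Let $f=\sum_l\pi_lf_l$ be a convex combination of densities (1) coming from $\mathcal G(s,\beta)$. Define

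$$G=f/\omega,\qquad v=\int G\,\mathrm d\nu,\qquad r_f=v^{-1}\int\rho G\,\mathrm d\nu .$$

Then $G\lesssim1$, $v\sim1$ and $v\in H^\beta(C)$. Since $r_f=\sum_l\pi_lv_lr_{f_l}/v$, every function $u$ satisfies

$$|r_f-u|\lesssim\sum_l\pi_l|r_{f_l}-u|. \tag{8}$$

Write $d_H^2(f,f')=1-\int\sqrt{ff'}$.

**LEMMA 2.5.** *Let $\theta=(s,\beta)$ and $\theta'=(s',\beta')$ have all entries in $(0,\infty)$, and put $D^*=\max\{D_{s\vee\beta'},D_{s'\vee\beta}\}$. Let $f$ and $f'$ be finite mixtures from $\mathcal G(\theta)$ and $\mathcal G(\theta')$. Suppose that, in the sup norm, $r_f$ is within $O(\bar\delta_n(\theta))$ of $H^s(L)$ and $r_{f'}$ is within $O(\bar\delta_n(\theta'))$ of $H^{s'}(L)$. If $d_H^2(f,f')\le\zeta/n$ with $1\le\zeta\le3\lambda_n$, then*

$$\|r_f-r_{f'}\|_p\lesssim\delta_n(\theta)+\delta_n(\theta')+\kappa_{n/\zeta}(D^*).$$

*Proof.* Write $r=r_f$, $r'=r_{f'}$, $e=r-r'$ and $N=n/\zeta$. Put

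$$T(x)=N\int w(G-G')^2\,\mathrm d\nu .$$

Since $G,G'\lesssim1$, we have $\int T\lesssim Nd_H^2(f,f')\le1$.

Split $1$ as $(1-twa_t)+twa_t$, and split $\rho-c_t$ in the same way using $b_t$. Lemma 2.2 and the inequality $2|ab|\le a^2+b^2$ give, for every $t>0$,

$$|v-v'|\lesssim A(t)+\frac{tT}N,\qquad |v(r-c_t)-v'(r'-c_t)|\lesssim B(t)+\frac{tT}N. \tag{9}$$

We also have the identity

$$v'e=\big(v(r-c_t)-v'(r'-c_t)\big)-(v-v')(r-c_t). \tag{10}$$

We first bound $\|e\|_\infty$. Take all projections at accuracy

$$\varepsilon=\max\{3\bar\delta_n(\theta),\ 3\bar\delta_n(\theta'),\ \varepsilon_N^A(D^*)\}.$$

By Lemma 2.3, $\varepsilon\to0$ uniformly in $\zeta$. By the same lemma, $\varepsilon\ge\varepsilon^B_N(D_\sigma)$ and $\varepsilon\ge\varepsilon^A_N(D_{\sigma\vee\sigma'})$ for all $\sigma\in\{s,s'\}$ and $\sigma'\in\{\beta,\beta'\}$. Using (2), (4) and (9) with $t=N\varepsilon^{1+D_{\sigma\vee\sigma'}}$, we get

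$$\|\widetilde P_{\sigma\vee\sigma'}(v-v')\|_\infty\lesssim\varepsilon .$$

The projections commute, so Lemma 2.1(ii) gives $(1-\widetilde P_\beta)(1-\widetilde P_{\beta'})(v-v')=O(\varepsilon)$ uniformly. Applying $\widetilde P_s$ yields

$$\widetilde P_s(v-v')=\big(\widetilde P_{s\vee\beta}+\widetilde P_{s\vee\beta'}-\widetilde P_{\beta'}\widetilde P_{s\vee\beta}\big)(v-v')+O(\varepsilon)=O(\varepsilon).$$

Now apply $P_s$ to (10) with $t=N\varepsilon^{1+D_s}$. The first term on the right contributes $O(\varepsilon)$ by (2), (4) and (9). In the second term we replace $r$ by $P_sr$, at a cost $O(\varepsilon)$. By Lemma 2.1(iii), we may then replace $v-v'$ by $\widetilde P_s(v-v')$. Thus $P_s(v'e)=O(\varepsilon)$.

We have $v'\sim1$, and the oscillation of $v'$ on the boxes tends to zero uniformly. Hence

$$\|P_se\|_\infty\lesssim\varepsilon+o(1)\|e\|_\infty .$$

By symmetry the same bound holds for $P_{s'}e$. Since $(1-P_s)(1-P_{s'})e=O(\varepsilon)$, we obtain $\|e\|_\infty\lesssim\varepsilon$. This proves the lemma for $p=\infty$.

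Let $p<\infty$ and $\delta=\delta_n(\theta)\vee\delta_n(\theta')$. By (9), (10) and the bound just proved, there is a constant $C$ such that $e_0=|e|/C$ satisfies

$$e_0\le\varepsilon,\qquad 2e_0\le A(t)+tT/N\quad\text{for all }t>0 .$$

Put $\tau=1/\max\{1,T\}$. At a point where $e_0>0$, the choice $t=N\tau e_0$ gives $A(N\tau e_0)\ge e_0$. We claim that

$$e_0\tau^{1/p}\le\kappa_N(D^*)+3\delta . \tag{11}$$

This is clear if $e_0\le\delta$. If $e_0\le\varepsilon^A_N(D^*)$, it holds because $(e_0,\tau\vee e_0^{D^*})$ is admissible in (6). In the remaining case, $\delta<e_0\le3\lambda_n\delta$. With $D'=D_{s\vee\beta}>0$, we then have

$$A(N\tau e_0)>\delta\ge A(n\delta^{1+D'}).$$

So $N\tau e_0<n\delta^{1+D'}$, and $\tau\le3\lambda_n\delta^{D'}\le\lambda_n^{-p}$ by Lemma 2.3(ii). This proves (11).

Finally, $\int\tau^{-1}\le1+\int T\lesssim1$. Hence (11) gives $\|e\|_p\lesssim\kappa_N(D^*)+\delta$. □

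We also need the following standard results.

**Bernstein's inequality.** *If $\xi_1,\dots,\xi_n$ are i.i.d. with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le a$, then their mean $\bar\xi$ satisfies*

$$\mathbb P(|\bar\xi-\mathbb E\xi_1|\ge x)\le2\exp\Big(-\frac{nx^2}{2a+4bx/3}\Big).$$

**Assouad's and Fano's bounds** ([18, Theorems 2.12 and 2.5]). *Suppose that a family indexed by $\{0,1\}^k$ satisfies $\|r_z-r_{z'}\|_1\ge\Delta|z-z'|$, and that neighbouring sample laws have Kullback divergence at most $1$. Then its minimax $L^1$ risk is $\gtrsim k\Delta$. If $r_0,\dots,r_M$ $(M\ge2)$ are $\Delta$-separated in a norm, and each sample law has divergence at most $\frac1{10}\log M$ from the one with index $0$, then the minimax risk in that norm is $\gtrsim\Delta$.*

**Tests between convex sets** (Le Cam and Birgé; see [15, Chapter 16]). *Let $S,S'$ be convex sets of densities with $d_H^2(f,f')\ge a$ for all $f\in S$ and $f'\in S'$. Then there is a nonrandomized test between them, based on $k$ i.i.d. observations, whose error probabilities are all at most $2\exp(-ka)$.* The factor $2$ allows a randomized test to be rounded.

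## 3. WAVELET ESTIMATOR AND THEOREMS

The estimator starts from the identity $r=c+v(r-c)/v$. For a suitable $c$, the numerator is little affected by the responses that are rarely sampled. The denominator is affected more, so we estimate it at a coarser level when $h$ is smooth enough to allow this.

Fix $\theta=(s,\beta)$, let $\delta=\delta_n(\theta)$, and take $D,D'$ from (5). Set

$$j=j(s,\delta),\qquad j'=j(s\vee\beta,\delta),\qquad t=n_D\delta^{1+D},\qquad t'=n_{D'}\delta^{1+D'}.$$

By (4), $B(t)\le\delta$ and $A(t')\le\delta$. Define

$$\widehat u(x)=\frac tn\sum_{i=1}^n\frac{w(Y_i)b_t(Y_i)}{\omega(X_i,Y_i)}K_j(x,X_i),\qquad \widehat v(x)=\frac{t'}n\sum_{i=1}^n\frac{w(Y_i)a_{t'}(Y_i)}{\omega(X_i,Y_i)}\widetilde K_{j'}(x,X_i).$$

On each box of level $j$, solve the linear system

$$P_j(\widehat v\,\widehat\phi)=\widehat u,\qquad\widehat\phi\in V_j, \tag{12}$$

taking $\widehat\phi=0$ on that box if the system is singular. The estimator $\widehat r_n$ is $c_t+\widehat\phi$, truncated to $[-R,R]$.

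**THEOREM 1.** *For $1\le p\le\infty$ and $\theta\in(0,\infty)^d\times[0,\infty]^d$,*

$$\mathcal R_n(\widehat r_n,\theta)\lesssim\delta_n(\theta).$$

*If $p<\infty$, then also $\mathbb E\|\widehat r_n-r\|_p^p\lesssim\delta_n(\theta)^p$ uniformly on $\mathcal G(\theta)$. If $D_{s\vee\beta}>0$, there is a constant $C_1$ such that, uniformly on $\mathcal G(\theta)$,*

$$\mathbb P\big(\|\widehat r_n-r\|_\infty>C_1\bar\delta_n(\theta)\big)\lesssim\eta_n . \tag{13}$$

*Remark 1.* If $h\equiv1$ is known, then $j'=0$ and $\widehat v$ estimates $1/\mu$. In that case $\widehat r_n$ is a recentred and clipped relative of the estimator in [10]. In general $\widehat v$ need not be close to $v$, since $h$ may be merely measurable in some variables. System (12) only requires it to be close to $\widetilde P_jv$.

*Proof.* By (1), $\mathbb E\widehat u=P_j\big(\mu^{-1}\int twb_tg\,\mathrm d\nu\big)$, and similarly for $\widehat v$. Lemma 2.2 gives

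$$\|\mathbb E\widehat u-P_j(v(r-c_t))\|_\infty\lesssim\delta,\qquad\|\mathbb E\widehat v-\widetilde P_{j'}v\|_\infty\lesssim\delta .$$

Lemma 2.1 with $\varepsilon=\delta$ gives $\widetilde P_jv-\widetilde P_{j'}v=\widetilde P_s(v-\widetilde P_\beta v)=O(\delta)$. For a box $Q$ of level $j$, put

$$Z_Q=\delta+\sup_Q|\widehat u-\mathbb E\widehat u|+\sup_Q|\widehat v-\mathbb E\widehat v| .$$

Then on $Q$,

$$|\widehat u-P_j(v(r-c_t))|+|\widehat v-\widetilde P_jv|\lesssim Z_Q. \tag{14}$$

Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. On $V_j$ it is equivalent to the sup norm over $Q$. The operator $\phi\mapsto P_j(v\phi)$ on $V_j|_Q$ is symmetric, with eigenvalues at least $\inf v\gtrsim1$. By Lemma 2.1(iii) and (14),

$$\|P_j((\widehat v-v)\phi)\|_Q\lesssim Z_Q\|\phi\|_Q,\qquad\phi\in V_j .$$

So if $Z_Q$ is below a small constant, the operator in (12) is invertible on $Q$ and its inverse has norm $O(1)$. With $\phi_0=P_jr-c_t$, we then have

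$$P_j\big(\widehat v(\widehat\phi-\phi_0)\big)=\big(\widehat u-P_j(v(r-c_t))\big)+P_j\big(v(r-P_jr)\big)-P_j\big((\widehat v-v)\phi_0\big).$$

Each term on the right is $O(Z_Q)$. Since $\|r-P_jr\|_\infty\lesssim\delta$ and $|r|\le R$, it follows that

$$\sup_Q|\widehat r_n-r|\lesssim Z_Q . \tag{15}$$

If $Z_Q$ exceeds the small constant, (15) holds because $|\widehat r_n-r|\le2R$.

It remains to bound $Z_Q$. The coefficient of $\widehat u$ at $\varphi_{j,k}$, multiplied by $2^{|j|/2}$, is the mean of the variables

$$\xi_i=2^{|j|/2}\varphi_{j,k}(X_i)\frac{t\,w(Y_i)b_t(Y_i)}{\omega(X_i,Y_i)} .$$

By Lemma 2.2, they satisfy

$$|\xi_i|\lesssim2^{|j|}t\lesssim n_D\delta,\qquad \mathbb E\xi_i^2\lesssim2^{|j|}t^2\int wb_t^2\,\mathrm d\nu\lesssim n_D\delta^2 .$$

Each box carries a bounded number of coefficients. Bernstein's inequality therefore gives, for $\zeta\ge1$,

$$\mathbb P\Big(\sup_Q|\widehat u-\mathbb E\widehat u|\ge C\zeta\delta\Big)\lesssim\exp(-\zeta n/n_D).$$

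The same bound holds for $\widehat v$, with $D'$ in place of $D$, on each box of level $j'$. Every box of level $j$ lies in one of these. For $p<\infty$ we get $\mathbb EZ_Q^p\lesssim\delta^p$, and (15) gives the risk bounds.

There are $O(\delta^{-D})=O(\exp(D\lambda_n))$ boxes of level $j$. Hence

$$\mathbb P\big(\|\widehat u-\mathbb E\widehat u\|_\infty\ge C\zeta\delta\big)\lesssim\exp(D\lambda_n-\zeta n/n_D),$$

and likewise for $\widehat v$ with $D'$. For $p=\infty$, integration in $\zeta$ gives the risk bound. To obtain (13), take $\zeta=D+1$ if $p=\infty$, and $\zeta=(D+1)\lambda_n$ if $p<\infty$. □

The next theorem shows that no estimator does better.

**THEOREM 2.** *For $1\le p\le\infty$ and $\theta\in(0,\infty)^d\times[0,\infty]^d$,*

$$\inf_{\widehat r}\mathcal R_n(\widehat r,\theta)\gtrsim\delta_n(\theta).$$

*Remark 2.* The function $tA(t)$ increases to $\int w^{-1}\mathrm d\nu$. If this integral is finite, as it is when $\omega\sim1$, then $A(t)\sim B(t)\sim1/t$ for $t\ge1$. The rate for $p<\infty$ is then the classical $n^{-1/(2+D_s)}$, whatever $\beta$ is. If the integral is infinite and $\beta\le s$, the classical rate is unattainable.

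*Proof.* We treat the two terms of (5) together. Take $(F,\sigma)$ as in Lemma 2.4, and let

$$D=D_\sigma,\qquad\varepsilon=\varepsilon^F_{n_D}(D),\qquad t=n_D\varepsilon^{1+D},\qquad k=M .$$

Since $M\ge\varepsilon^{-D}$, (7) shows that neighbouring sample laws have Kullback divergence at most $n\chi^2\lesssim\gamma^2n/n_D$.

If $n_D=n$, Assouad's bound with small $\gamma$ shows that the $L^1$ risk is $\gtrsim\varepsilon$. The same then holds for the $L^p$ risk.

Otherwise $p=\infty$ and $D>0$, so $\log M\gtrsim\lambda_n$ by Lemma 2.3(ii). Consider $z=0$ and the $M$ unit vectors. Their regression functions are separated by a multiple of $\gamma\varepsilon$ in the sup norm. Their divergences from the law at $z=0$ are $O(\gamma^2\lambda_n)$. Fano's bound with small $\gamma$ again gives a risk $\gtrsim\varepsilon$. □

We turn to the case where the smoothness is unknown.

**THEOREM 3.** *Let $1\le p\le\infty$, let $\Theta\subset(0,\infty)^d\times(0,\infty)^d$ be finite, and let $\psi_n:\Theta\to(0,1]$. There is an estimator $\widetilde r_n$ with*

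$$\mathcal R_n(\widetilde r_n,\theta)\lesssim\psi_n(\theta)\qquad\text{for all }\theta\in\Theta$$

*if and only if, for all $\theta=(s,\beta)$ and $\theta'=(s',\beta')$ in $\Theta$,*

$$\psi_n(\theta)\gtrsim\delta_n(\theta)\qquad\text{and}\qquad\psi_n(\theta)\vee\psi_n(\theta')\gtrsim\kappa_{n/\ell}(D_{s\vee\beta'}), \tag{16}$$

*where $\ell=1+|\log(\psi_n(\theta)/\psi_n(\theta'))|$.*

*Remark 3.* The second condition pairs the regression smoothness of one class with the design smoothness of the other. A bump in the data may come from $r$ or from $h$, and only the rarely sampled responses can tell which.

*Remark 4.* The necessity proof is the constrained risk argument of Brown and Low [3], applied to Lemma 2.4. The sufficiency proof combines Lemma 2.5 with Birgé's selection by pairwise tests [2]. It establishes the existence of $\widetilde r_n$; we do not claim that this estimator is easy to compute.

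*Proof.* For a given pair $\theta,\theta'$, let $\psi^+$ and $\psi^-$ be the larger and the smaller of $\psi_n(\theta)$ and $\psi_n(\theta')$.

*Necessity.* The first condition in (16) follows from Theorem 2. For the second, put $N=n/\ell$, and let $(\varepsilon,\tau)$ be admissible in (6) with $D=D_{s\vee\beta'}$. Apply Lemma 2.4 to the index $(s,\beta')$ with

$$F=A,\qquad t=N\tau\varepsilon,\qquad k=\lfloor\tau M\rfloor .$$

Since $\tau M\ge1$, we have $\tau/2\le k/M\le\tau$.

For $z=(0,\dots,0)$ the design is uniform, so $g_z\in\mathcal G(\theta)$. For $z=(1,\dots,1)$ the regression function is constant, so $g_z\in\mathcal G(\theta')$. Fix $\gamma$ small. By (7), these two regression functions are at $L^p$ distance $\Delta\sim\varepsilon\tau^{1/p}$, and both $\chi^2$ divergences between the observed densities are at most $1/N$.

Let $\mathbb P_\pm$ be the two sample laws, labelled according to $\psi^\pm$. Then $1+\chi^2(\mathbb P_+,\mathbb P_-)\le\exp(\ell)\le3\psi^+/\psi^-$. Let $E$ be the event that $\widetilde r_n$ is at distance at least $\Delta/2$ from the regression function of $\mathbb P_-$. Markov's inequality gives

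$$\mathbb P_-(E)\lesssim\psi^-/\Delta,\qquad\mathbb P_+(E^c)\lesssim\psi^+/\Delta .$$

By the Cauchy–Schwarz inequality,

$$1=\mathbb P_+(E)+\mathbb P_+(E^c)\lesssim(\psi^+/\Delta)^{1/2}+\psi^+/\Delta .$$

Thus $\psi^+\gtrsim\varepsilon\tau^{1/p}$. Taking the supremum over $(\varepsilon,\tau)$ proves (16).

*Sufficiency.* For each $\theta\in\Theta$, compute the estimator of Theorem 1 from the first $\lfloor n/2\rfloor$ observations, keeping the tuning parameters chosen for $n$. Round its coefficients before truncation, so that it has countably many possible values and changes by at most $\eta_n$ in the sup norm. Call the result $\widehat r_\theta$. The bounds of Theorem 1 remain valid with larger constants. The rounding ensures that the tests below depend measurably on these estimators.

Condition on the first half of the sample. For each pair $\theta\ne\theta'$, put $\Delta=\Delta(\theta,\theta')=\|\widehat r_\theta-\widehat r_{\theta'}\|_p$. We name a winner of the pair as follows, using a large constant $C_2\ge1$.

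If $\Delta\le C_2\psi^+$, the index with the smaller value of $\psi_n$ wins. Ties are broken by a fixed order.

If $\Delta>C_2\psi^+$, let $S$ be the convex hull of the densities (1) for which

$$g\in\mathcal G(\theta),\qquad\|r-\widehat r_\theta\|_\infty\le C_1\bar\delta_n(\theta),\qquad\|r-\widehat r_\theta\|_p\le\Delta/C_3 . \tag{17}$$

Define $S'$ in the same way from $\theta'$. If exactly one of these sets is nonempty, its index wins. If both are empty, use the fixed order. Suppose now that both are nonempty.

By (8), we can fix $C_3$ so large that $\|r_f-r_{f'}\|_p\ge\Delta/2$ for all $f\in S$ and $f'\in S'$. By (8) and (17), these mixtures also satisfy the sup norm hypotheses of Lemma 2.5. Put

$$\zeta=2+2\log(\Delta/\psi^-)=2\ell+2\log(\Delta/\psi^+).$$

Since $\Delta\le2R$ and $\psi^-\gtrsim\eta_n$, we have $\ell\le\zeta\le3\lambda_n$. If some $f\in S$ and $f'\in S'$ had $d_H^2(f,f')\le\zeta/n$, then Lemma 2.5, Lemma 2.3(i) and (16) would give

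$$\Delta\lesssim\psi^++\frac\zeta\ell\,\kappa_{n/\ell}(D^*)\lesssim\psi^+\big(1+\log(\Delta/\psi^+)\big).$$

This is impossible when $C_2$ is large. So $d_H^2(f,f')>\zeta/n$ throughout $S\times S'$. The second half of the sample therefore provides a test between $S$ and $S'$ with error probabilities at most

$$2\exp(-\zeta/2)\le\psi^-/\Delta . \tag{18}$$

This test names the winner.

Let $\Gamma(\theta)$ be the maximum of $\Delta(\theta,\theta')$ over all $\theta'$ that beat $\theta$, with $\Gamma(\theta)=0$ if there are none. Choose $\widehat\theta$ minimizing $\Gamma$, and set $\widetilde r_n=\widehat r_{\widehat\theta}$. Every pair has a winner, so for every $\theta$,

$$\|\widetilde r_n-\widehat r_\theta\|_p\le\Gamma(\widehat\theta)\vee\Gamma(\theta)=\Gamma(\theta)\le\sum_{\theta'\ne\theta}\Delta(\theta,\theta')\,\mathbf 1\{\theta'\text{ beats }\theta\}.$$

Now let $g\in\mathcal G(\theta)$. We bound the expectation of each summand by considering four cases.

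- If $\Delta\le C_2\psi^+$ and $\theta'$ wins, then $\psi^+=\psi_n(\theta)$. The summand is at most $C_2\psi_n(\theta)$.
- If $\Delta>C_2\psi^+$ and $g$ satisfies (17), then by (18) the conditional expectation of the summand is at most $\psi^-$.
- If the sup norm condition in (17) fails, the contribution to the expectation is $O(\eta_n)$ by (13).
- If the last condition in (17) fails, then $\Delta\le C_3\|\widehat r_\theta-r\|_p$. The contribution is $O(\delta_n(\theta))$ by Theorem 1.

Each contribution is $O(\psi_n(\theta))$, and so is $\mathbb E\|\widehat r_\theta-r\|_p$. Since $\Theta$ is finite, the proof is complete. □

Finally, we apply the theorems to the biases of the introduction.

**COROLLARY.** *Let $\nu$ be uniform on $(0,1]$, $\rho(y)=y$ and $\omega(x,y)\sim y^\alpha$ with $\alpha>0$. Write $D=D_s$ and $D'=D_{s\vee\beta}$.*

(i) *For $p<\infty$, the minimax rate over $\mathcal G(s,\beta)$ is the larger of the two terms below. For $p=\infty$, replace $n$ by $n/\log n$ in the first term, and also in the second if $D'>0$.*

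| Bias | First term | Second term |
|---|---|---|
| $\alpha<1$ | $n^{-1/(2+D)}$ | $n^{-1/(2+D')}$ |
| $\alpha=1$ | $n^{-1/(2+D)}$ | $(\log n/n)^{1/(2+D')}$ |
| $1<\alpha<3$ | $n^{-1/(2+D)}$ | $n^{-1/(\alpha+1+D')}$ |
| $\alpha=3$ | $(\log n/n)^{1/(2+D)}$ | $n^{-1/(4+D')}$ |
| $\alpha>3$ | $n^{-2/(\alpha+1+2D)}$ | $n^{-1/(\alpha+1+D')}$ |

(ii) *The minimax rates are simultaneously attainable over every finite $\Theta\subset(0,\infty)^d\times(0,\infty)^d$ if and only if one of the following holds:*

$$\alpha<1;\qquad \alpha=1\ \text{ and }\ p<\infty;\qquad\alpha>1\ \text{ and }\ p\le\alpha+1 .$$

*If $\alpha>1$ and $p>\alpha+1$, there are two classes whose union has a minimax rate larger than both of their minimax rates by a power of $n$.*

*Remark 5.* Under length bias, the classical rate holds exactly when $\beta_i>s_i$ for at least one $i$, however rough $h$ is in the other variables. Under area bias with $d=1$ and $p=\infty$, each of $\mathcal G(\frac12,1)$ and $\mathcal G(1,\frac12)$ has minimax rate $(\log n/n)^{1/4}$. By Theorem 3, their union has minimax rate exactly $n^{-1/5}$.

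*Proof.* For $t\ge2$, direct integration gives

$$A(t)\sim\begin{cases}t^{-1},&\alpha<1,\\ t^{-1}\log t,&\alpha=1,\\ t^{-1/\alpha},&\alpha>1,\end{cases}\qquad\quad \Phi_\rho(t)\sim\begin{cases}t^{-1},&\alpha<3,\\ t^{-1}\log t,&\alpha=3,\\ t^{-2/(\alpha-1)},&\alpha>3.\end{cases}$$

We claim that $B\sim\Phi_\rho$. If $c\le0$, then $\Phi_{\rho-c}\ge\Phi_\rho$. If $c>0$, then $|y-c|\ge y/2$ outside $J=(2c/3,2c)\cap(0,1]$. The integrand of $\Phi_\rho$ has comparable values at $y$ and $y/3$. Its integral over $J$ is therefore bounded by a constant times its integral over $J/3$, which is disjoint from $J$. Thus $\Phi_{\rho-c}\gtrsim\Phi_\rho$ uniformly in $c$, which proves the claim. Since $\lambda_n\sim\log n$, part (i) follows from (5) and Theorems 1 and 2.

For (ii), take $\psi_n=\delta_n$ in Theorem 3, so that $\ell\lesssim\log n$. Write $D^*=D_{s\vee\beta'}$, and note that $0<D^*\le D_s$. Suppose that $A(t)\lesssim t^{-1/a}$ for some $a\ge1$. Then every pair admissible in (6) satisfies $\tau\varepsilon^{a+1}\lesssim1/N$ and $\varepsilon\lesssim N^{-1/(a+1+D^*)}$. Hence

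$$\kappa_N(D^*)\lesssim\begin{cases}N^{-1/(a+1)},&p\le a+1,\\ N^{-(1+D^*/p)/(a+1+D^*)},&p>a+1.\end{cases} \tag{19}$$

This gives (16) in all the listed cases.

- If $\alpha>1$ and $p\le\alpha+1$, take $a=\alpha$. Then $\kappa_{n/\ell}\lesssim(\log n/n)^{1/(\alpha+1)}\lesssim\delta_n(\theta)$, because $D'>0$.
- If $\alpha\le1$ and $p<\infty$, take $a>1$ close to $1$. The exponent in (19) then exceeds $1/(2+D_s)$.
- If $\alpha<1$ and $p=\infty$, take $a=1$. Then $\kappa_{n/\ell}\lesssim(\log n/n)^{1/(2+D_s)}$.

In the remaining cases, take $\Theta=\{(s,\beta),(\beta,s)\}$ with $\beta_i>s_i$ for all $i$. Condition (16) then requires $\psi^+\gtrsim\kappa_{n/\ell}(D_s)$.

If $\alpha=1$ and $p=\infty$, the two minimax rates are $(\log n/n)^{1/(2+D_s)}$ and $(\log^2n/n)^{1/(2+D_\beta)}$. So $\ell\sim\log n$, and $\kappa_{n/\ell}(D_s)\sim(\log^2n/n)^{1/(2+D_s)}$. This is of larger order than both rates, so (16) fails.

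If $\alpha>1$ and $p>\alpha+1$, the choice $\varepsilon=\varepsilon^A_n(D_s)$, $\tau=\varepsilon^{D_s}$ in (6) gives

$$\kappa_n(D_s)\gtrsim n^{-\vartheta},\qquad\vartheta=\frac{1+D_s/p}{\alpha+1+D_s}<\frac1{\alpha+1}.$$

First choose $D_s$ so small that the first term in (i) is $O(n^{-1/(\alpha+1)})$. Then choose $D_\beta$ so small that $1/(\alpha+1+D_\beta)>\vartheta$. Both minimax rates are now smaller than $n^{-\vartheta}$ by a power of $n$. By Theorem 3, the minimax risk over the union of the two classes is $\gtrsim n^{-\vartheta}$. □
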